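# Bounded Independent Evidence Forces an Entropy Fingerprint of Hallucination in Bayes-Optimal Models with Uniform Priors

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for entropy-based hallucination detection assume that hallucinated and faithful generations have different entropy laws. Calibration alone does not imply this. We derive the difference from the training data.

Consider a greedily decoded Bayes-optimal model, on questions whose one correct answer is uniform on a finite set. Suppose the training documents are independent given the answer, and none changes the log-odds between two answers by more than $\beta$. We prove that at most a fraction $C\varepsilon^{c}$ of the model's hallucinations occur at error odds below $\varepsilon$. The constants depend only on $\beta$. They do not depend on the document distributions, the number of answers or documents, the generation length, or the hallucination rate $\gamma$. The best exponent has order $\log(1+\beta)/\beta$ and tends to $1/2$ as $\beta\to0$.

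For Gaussian evidence with arbitrary means, the sharp bound is $\sqrt\varepsilon$. A single pass then attains AUROC at least $1-\gamma\log(1/\gamma)/(1-\gamma)$. For $\gamma<1/2$, no detector improves this by more than $4\gamma/(1-\gamma)$ in the worst case. In both settings, a statistic of the unordered token entropies separates hallucinated from faithful generations as $\gamma\log d\to0$, where $d$ is the vocabulary size, uniformly in the generation length.

## 1 Introduction

Villani et al. [1] report that the token entropies of one generation are a fingerprint of hallucination, and that a score built from them competes with multi-sample detectors [2]. Their power analysis starts from two given entropy distributions, one faithful and one hallucinated. As they note, their guarantees give nothing when the two coincide. This leaves open why they should differ.

Good training does not suffice. Suppose a binary fact is reported by a single source that errs with probability $\gamma$. The Bayes-optimal model repeats the source with confidence $1-\gamma$. It is perfectly calibrated, yet its entropy is constant and no detector beats chance. This holds however small $\gamma$ is.

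We show that this cannot happen when confidence is accumulated from independent documents of bounded strength. Most errors must then occur where the model is visibly unsure. For two answers and i.i.d. documents, this follows from classical large deviations [3]. A language model, however, chooses among exponentially many answers with arbitrarily correlated likelihoods. Its errors might be spread over many rivals, none of which ever looks competitive. The main work is to exclude this with no dependence on the number of rivals.

**Contributions.** Unless stated otherwise, the results concern the Bayes-optimal model with a uniform prior.

- **A universal law for confident errors.** For bounded independent evidence, confident hallucinations are polynomially rare among all hallucinations. We find the exponent up to an absolute factor, and exactly in the limit of weak documents (Theorem 1).
- **A sharp Gaussian form.** The square root of the error odds is a valid $p$-value for the hypothesis that the output is a hallucination. We also determine the worst-case ROC behaviour as $\gamma\to0$ (Theorem 2 and Proposition 5).
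- **The entropy fingerprint.** An explicit, label-free statistic of the unordered token entropies inherits these guarantees, up to a logarithm of the vocabulary size (Corollary 3).
- **Other priors and models.** The bound on confident errors holds for any prior, except for errors toward answers that the prior favours. It holds for imperfect models up to their excess log loss (Corollary 4).

## 2 Background

**Notation.** Logarithms are natural. We write $h_2$ for binary entropy, $\bar\Phi$ for the standard normal tail, $d_{KS}$ for Kolmogorov–Smirnov distance, and $\mathbb E[Z;E]=\mathbb E[Z\mathbf 1_E]$.

**Questions and evidence.** A random context $U$ specifies:

- a finite set $\mathcal A$ of answers, which are strings over $d\ge2$ tokens, none a prefix of another;
- a positive prior $\pi$ on $\mathcal A$;
- a number $n$ of documents, and a law $P_{a,i}$ for each $a\in\mathcal A$ and $i\le n$.

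The correct answer is $A\sim\pi$. Given $U$ and $A=a$, the documents $X_1,\dots,X_n$ are independent with $X_i\sim P_{a,i}$. Different questions may thus have entirely different evidence.

**Definition 1 (Evidence).** The evidence is *$\beta$-bounded* if $|\log(dP_{b,i}/dP_{a,i})|\le\beta$ for all $a,b,i$. It is *Gaussian* if $P_{a,i}=\mathcal N(\mu_{a,i},\Sigma_i)$, with arbitrary means and positive definite covariances that do not depend on $a$.

**Autoregressive language models.** The minimizer of expected log loss is the posterior $p(a)=\mathbb P(A=a\mid U,X)$. Its conditionals are the next-token distributions. Greedy decoding produces an answer $Y$ and token entropies $h^{(1)},\dots,h^{(m)}$. A *hallucination* is the event $Y\ne A$, and we assume its probability $\gamma$ lies in $(0,1)$.

**Definition 2 (Error odds).** The error odds of a generation are
$$\omega=\frac{1-p(Y)}{p(Y)}.$$

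One pass gives $\omega$. Since $\mathbb P(Y\neq A\mid U,X)=1-p(Y)$, thresholding $\omega$ is optimal among all detectors that use $(U,X)$ and independent randomness [4]. These include multi-sample and white-box detectors. The question is how good this optimum must be.

## 3 Methodology

We first bound the error odds of hallucinated generations, and then transfer the bounds to token entropies. Proofs are in the appendices.

**Bounded evidence.**

**Theorem 1 (Confident hallucinations are rare).** *Let the prior be uniform and the evidence $\beta$-bounded, with $\beta>0$.*

*(a) For every $\varepsilon\in(0,1)$,*
$$\mathbb P(\omega\le\varepsilon\mid Y\ne A)\le16(1+\beta)\,\varepsilon^{c_\beta},\qquad c_\beta=\frac{\log(1+\beta)}{160\,\beta}.$$

*(b) For every $c\in(0,1/2)$ there are $\beta_0>0$ and $C\geq1$, depending only on $c$, such that $\beta\le\beta_0$ implies*
$$\mathbb P(\omega\le\varepsilon\mid Y\ne A)\le C\varepsilon^c\qquad\text{for all }\varepsilon\in(0,1).$$

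*(c) No bound $C\varepsilon^c$ holds uniformly over $\beta$-bounded evidence with*
$$c>\frac1\beta\log\frac{\beta}{1-e^{-\beta}}.$$

The threshold in (c) is at most $\min\{1/2,\ \log(1+\beta)/\beta\}$. So (a) has the best exponent up to a factor $160$, and the best exponent tends to $1/2$ as $\beta\to0$.

Calibration says that $\omega$ is typically at most of order $\gamma$. Theorem 1 says that on hallucinations $\omega$ is typically of constant order, however small $\gamma$ is. The fingerprint is the gap between these two scales.

The proof resamples a small fraction of the documents, in a way that favours one rival answer. This moves a confident error to a less confident one of greater probability. The required fraction differs from rival to rival, and a maximal inequality controls all fractions at once.

**Gaussian evidence.** A detector either accepts or flags $Y$. Describe it by
$$x=\mathbb P(\text{accept},\,Y\ne A),\qquad y=1-\mathbb P(\text{accept},\,Y=A).$$
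Accepting everything gives $x=y=\gamma$.

**Theorem 2 (Square-root law).** *Let the prior be uniform and the evidence Gaussian.*

*(a) For every $\varepsilon\in(0,1)$, $\ \mathbb P(\omega\le\varepsilon\mid Y\ne A)\le\sqrt\varepsilon$.*

*(b) Every point on the ROC curve of $\omega$ satisfies $xy\le\gamma^2$. Hence*
$$\mathrm{AUROC}\ge1-\frac{\gamma\log(1/\gamma)}{1-\gamma}.$$

*(c) If $\gamma<1/2$, the laws of $\omega$ on faithful and hallucinated generations satisfy*
$$d_{KS}\ge\Big(1-\sqrt{\gamma/(1-\gamma)}\Big)^2.$$

For example, $\gamma=0.05$ forces AUROC above $0.84$ and $d_{KS}$ above $0.59$. The threshold in (a) has the same guarantee for all Gaussian evidence and requires no labelled data.

**Token entropies.** Define an increasing function $g$ by $g(h_2(r))=-\log(1-r)$ for $r\in[0,1/2]$, and $g(h)=h$ for $h>\log2$. Put
$$G=\sum_{t=1}^m g(h^{(t)}),\qquad H=\sum_{t=1}^m h^{(t)},\qquad K=1+\log d.$$
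The statistic $G$ depends only on the length and the empirical distribution of the entropies. For $d=2$ we have $G=\log(1+\omega)$, so $G$ is an optimal detector.

Below, $(C,c)$ denotes the constants in Theorem 1(a), 1(b) or 2(a), under the corresponding assumption on the evidence.

**Corollary 3 (Entropy fingerprint).** *Let the prior be uniform and $\gamma\le1/2$. Let $F_0$ and $F_1$ be the CDFs of $G$ on faithful and hallucinated generations. For $0<\eta\le1/3$,*
$$F_1(\eta)\le C(2\eta)^c,\qquad 1-F_0(\eta)\le4K\gamma/\eta.$$
*Consequently, with no restriction on the generation length,*
$$d_{KS}(F_0,F_1)\ge1-(2C+4)(K\gamma)^{c/(1+c)}.$$
*The bound on $F_1$ also holds for the total entropy $H$. If answers have at most $M$ tokens, then for $\varepsilon\in(0,1)$,*
$$\mathbb P\big(H>\varepsilon\log(eMd/\varepsilon)\mid Y=A\big)\le4\gamma/\varepsilon.$$

**Other priors and imperfect models.**

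**Corollary 4.** *Let $\varepsilon\in(0,1)$.*

*(a) For an arbitrary prior and every $B\ge1$,*
$$\mathbb P\big(\omega\le\varepsilon,\ \pi(Y)\le B\pi(A)\ \big|\ Y\ne A\big)\le C(B\varepsilon)^c.$$

*(b) Let the prior be uniform. Let $q$ be any model on $\mathcal A$ computed from $(U,X)$, with excess log loss $\Delta=\mathbb E\,\mathrm{KL}(p\|q)$, greedy output $Y_q$ and own error odds $\omega_q$. Then*
$$\mathbb P(Y_q\ne A,\ \omega_q\le\varepsilon)\le C(8\varepsilon)^c\,\mathbb P(Y_q\ne A)+3\Delta.$$

Part (a) identifies where confident errors can still be common: when the wrong answer was much more probable than the truth before any document was read. This exception is necessary, as the prior $(1-\gamma,\gamma)$ with no documents shows.

## 4 Worst-Case Examples

**Setup.** Fix $\gamma<1/2$. Let $A$ be uniform on $\{\pm1\}^m$, one token per coordinate, and let $X_t\sim\mathcal N(\rho A_t/2,1)$. Choose $\rho=\rho_m$ so that the hallucination rate is $\gamma$.

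**Proposition 5 (Sharpness).** *In this example, as $m\to\infty$, every sequence of detectors satisfies*
$$\limsup\,\mathrm{AUROC}\le1-\frac{\gamma\,(\log(1/\gamma)-4)}{1-\gamma},$$
$$\limsup\,d_{KS}\le\Big(1-\sqrt{\gamma/(1-\gamma)}\Big)^2+\gamma\log(5/\gamma).$$
*Moreover, for no $\varepsilon$ can the bound $\sqrt\varepsilon$ in Theorem 2(a) be lowered.*

**Interpretation.** As $\gamma\to0$, the worst case over Gaussian evidence has $1-\mathrm{AUROC}\sim\gamma\log(1/\gamma)$ and $1-d_{KS}\sim2\sqrt\gamma$.

Length alone does not make detection easy. In this example, the errors of every detector stay bounded away from zero as $m\to\infty$. Also, a given token of a hallucinated answer is wrong with probability $O(1/m)$, and otherwise has the faithful entropy law. So the *pooled per-token* distributions used in [1] are within $O(1/m)$ of each other. This is why Corollary 3 concerns a statistic of the whole generation.

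## 5 Related Work

**Hallucination Detection in LLMs.** The closest work is [1], whose fingerprint hypothesis motivates this paper. Akrout and Wilson [5] and Itkin [6] give detection bounds for dependent traces, also starting from two given laws. Kalai and Vempala [7] and Kalai et al. [8] bound hallucination rates from below, whereas we take the rate as given and bound detectability. Guo and Li [9] show that memory-optimal membership testers can be as confident on false claims as on true ones. Their models are limited by memory, while ours are limited by data.

**Decoding with erasures.** Thresholding $\omega$ is Chow's reject rule [4] and Forney's erasure decoder [10]. The trade-off between $x$ and $y$ is usually bounded for random codes, through exponents [10] or at finite length [11]. Theorems 1 and 2 apply to *every* code, in terms of that code's own error probability. We know of no earlier bound of this form. Tillich and Zémor [12] use isoperimetry to obtain a different kind of bound for individual codes, on how the error probability changes with the noise level.

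**Methods.** The Gaussian proof is inspired by Nazarov's comparison of a boundary with the rays leaving it [13], which yields anti-concentration for Gaussian maxima (see also [14]). Lemma 8 is the maximal inequality of Stein and Rota [15, 16] for the resampling semigroup. Liu, van Handel and Verdú [17] use that semigroup for coding converses.

## 6 Conclusion

For a Bayes-optimal model with a uniform prior, bounded or Gaussian independent evidence forces hallucinations to be visible in one pass once the hallucination rate is small. The size and geometry of the answer space play no role in the bound on confident errors.

**Limitations.** The results are theoretical, and we do not test their assumptions on trained networks. Documents must be independent given the whole answer, which excludes copied sources. Each question has one correct string, so the false-alarm bounds do not cover entropy due to paraphrase. The constants in Theorem 1 are far too large for numerical use. The exact exponent for fixed $\beta$ remains open.

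## References

1. M. J. Villani, P. Deshpande, A. Seshadri, R. Yalovetzky, N. Kumar. Entropy distribution as a fingerprint for hallucinations in generative models. arXiv:2605.28264, 2026.
2. S. Farquhar, J. Kossen, L. Kuhn, Y. Gal. Detecting hallucinations in large language models using semantic entropy. *Nature*, 2024.
3. R. R. Bahadur, R. Ranga Rao. On deviations of the sample mean. *Ann. Math. Statist.*, 1960.
4. C. K. Chow. On optimum recognition error and reject tradeoff. *IEEE Trans. Inf. Theory*, 1970.
5. M. Akrout, D. Wilson. Guarantees on dynamical system distinguishability for LLM token generation. arXiv:2607.28667, 2026.
6. I. Itkin. Quickest detection of hallucination onset. arXiv:2606.12476, 2026.
7. A. T. Kalai, S. Vempala. Calibrated language models must hallucinate. *STOC*, 2024.
8. A. T. Kalai, O. Nachum, S. Vempala, E. Zhang. Why language models hallucinate. arXiv:2509.04664, 2025.
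9. A. Guo, J. Li. Hallucination is a consequence of space-optimality. arXiv:2602.00906, 2026.
10. G. D. Forney. Exponential error bounds for erasure, list, and decision feedback schemes. *IEEE Trans. Inf. Theory*, 1968.
11. A. Sauter et al. Undetected error probability in the short blocklength regime. arXiv:2503.02782, 2025.
12. J.-P. Tillich, G. Zémor. Discrete isoperimetric inequalities and the probability of a decoding error. *Combin. Probab. Comput.*, 2000.
13. F. Nazarov. On the maximal perimeter of a convex set in $\mathbb R^n$ with respect to a Gaussian measure. *Geometric Aspects of Functional Analysis*, 2003.
14. V. Chernozhukov, D. Chetverikov, K. Kato. Comparison and anti-concentration bounds for maxima of Gaussian random vectors. arXiv:1301.4807, 2013.
15. E. M. Stein. On the maximal ergodic theorem. *Proc. Natl. Acad. Sci.*, 1961.
16. G.-C. Rota. An "Alternierende Verfahren" for general positive operators. *Bull. Amer. Math. Soc.*, 1962.
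17. J. Liu, R. van Handel, S. Verdú. Second-order converses via reverse hypercontractivity. *Math. Stat. Learn.*, 2019.
18. I. G. Shevtsova. An improvement of convergence rate estimates in the Lyapunov theorem. *Doklady Math.*, 2010.

## A Reduction to Likelihood Sums

Let $P=\bigotimes_iP_i$. A *likelihood sum* is a finite sum
$$R(z)=\sum_bN_be^{L_b(z)},\qquad L_b(z)=\sum_i\ell_{b,i}(z_i),$$
with $N_b\ge1$ and $\mathbb E_Pe^{\ell_{b,i}}=1$. It is *$\beta$-bounded* if all $|\ell_{b,i}|\le\beta$. It is *Gaussian* if $P$ is standard Gaussian and $L_b(z)=\langle v_b,z\rangle-|v_b|^2/2$. Throughout, we write
$$f(t)=\mathbb E\min(R,t)=\mathbb E[R;R\le t]+tP(R>t).$$
Let $\gamma_*=1-\mathbb E\max_ap(a)$. This is at most the error rate of any decoder.

**Lemma 6.** *Suppose every likelihood sum of the given type satisfies*
$$\mathbb E[R;R\le t]\le\tfrac C2\,t^cf(1)\qquad(0<t<1).\tag{1}$$
*Then for evidence of that type, any prior, $B\ge1$ and $B\varepsilon<1$,*
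$$\mathbb P\big(Y\ne A,\ \omega\le\varepsilon,\ \pi(Y)\le B\pi(A)\big)\le C\gamma_*(B\varepsilon)^c.$$

*Proof.* Condition on $U$; all the bounds can be averaged over $U$ afterwards. Write $P_a=\bigotimes_iP_{a,i}$ and
$$R_a=\frac{1-p(a)}{p(a)}=\sum_{b\ne a}\frac{\pi(b)}{\pi(a)}\frac{dP_b}{dP_a}.$$
Greedy decoding outputs any answer with $p(a)>1/2$. So $\{Y=a,\ \omega\le\varepsilon\}=\{R_a\le\varepsilon\}$. Also,
$$\sum_a\pi(a)\,\mathbb E_a\min(R_a,1)=\mathbb E\sum_a\min\{p(a),1-p(a)\}\le2\gamma_*.\tag{2}$$

Let $R_a'$ be the part of $R_a$ with $\pi(b)\ge\pi(a)/B$. The probability to be bounded equals $\sum_a\pi(a)\mathbb E_a[R_a';R_a\le\varepsilon]$. Now $BR_a'$ is a likelihood sum under $P_a$, after an affine change of variables in the Gaussian case. By (1),
$$\mathbb E_a[R_a';R_a\le\varepsilon]\le\tfrac1B\,\mathbb E_a[BR_a';BR_a'\le B\varepsilon]\le\tfrac C2(B\varepsilon)^c\,\mathbb E_a\min(R_a,1).$$
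Sum over $a$ and apply (2). ∎

Thus (1) implies Corollary 4(a), which is trivial when $B\varepsilon\ge1$. Taking $B=1$ and a uniform prior gives Theorems 1(a), 1(b) and 2(a). It remains to prove (1) in each case.

## B Theory for Bounded Evidence

### B.1 Resampling lemmas

We use the Berry–Esseen theorem [18] in the following form. For independent centred $\xi_i$ with total variance $\sigma^2>0$, the CDF of $\sum\xi_i/\sigma$ is uniformly within $\sum\mathbb E|\xi_i|^3/\sigma^3$ of the standard normal CDF.

**Lemma 7.** *If $S$ is a sum of independent variables, each taking values in an interval of length $2\beta$, then $\mathbb P(S\ge\mathbb ES-8\beta)\ge1/4$.*

*Proof.* If the standard deviation satisfies $\sigma\ge8\beta$, the Berry–Esseen error is at most $2\beta/\sigma\le1/4$. Otherwise, Cantelli's inequality gives probability at least $1/2$. ∎

For $\delta\in[0,1]$, let $T_\delta(z,\cdot)$ be the law of the point $z'$ obtained by independently replacing each $z_i$, with probability $\delta$, by a fresh draw from $P_i$. For a set $W$, put $\mathcal M_W(z)=\sup_\delta T_\delta(z,W)$.

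**Lemma 8 (Maximal inequality).** *For $r>1$ and $\eta>0$,*
$$P(\mathcal M_W>\eta)\le\Big(\frac r{r-1}\Big)^r\eta^{-r}P(W).$$

*Proof.* Take independent uniform variables $u_i$ on $[0,1]$. Let $g_\delta$ be the conditional $P$-expectation of $\mathbf 1_W$ given the coordinates with $u_i>\delta$. Then $T_\delta(\cdot,W)=\mathbb E_ug_\delta$.

For fixed $u$, the family $(g_\delta)$ is a reverse martingale with finitely many terms. Doob's inequality gives $\|\sup_\delta g_\delta\|_r\le\frac r{r-1}P(W)^{1/r}$. Average over $u$ and apply Markov's inequality. ∎

Now fix one term $L=\sum_i\ell_i$ of $R$. Given bounded functions $\varphi_i$, set
$$\Psi=\sum_i\varphi_i,\qquad d\mu_i\propto e^{\ell_i-\varphi_i}dP_i,\qquad J=\sum_i\mathrm{KL}(\mu_i\|P_i),$$
where each $\mu_i$ is a probability measure. Define $Q_\delta$ like $T_\delta$, but with fresh draws from $\mu_i$.

**Lemma 9 (Transfer).**

*(a) If $T_\delta(z,W)\le\eta<1$, then $Q_\delta(z,W)\le(\delta J+\log2)/\log(1/\eta)$.*

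*(b) Suppose $Q_\delta\big(z,\{z'\notin W:\Psi(z')-\Psi(z)\ge u\}\big)\ge\alpha>0$ for all $z$ in a set $E$. Then*
$$\mathbb E[e^L;E]\le\alpha^{-1}e^{-u}\,\mathbb E[e^L;W^c].$$

*Proof.* (a) Tensorization and convexity give $\mathrm{KL}(Q_\delta(z,\cdot)\|T_\delta(z,\cdot))\le\delta J$. By data processing, this divergence is at least $Q_\delta(z,W)\log(1/\eta)-\log2$.

(b) The measure $e^LP$ is a constant multiple of $e^\Psi\mu$, where $\mu=\bigotimes_i\mu_i$. Since $\mu$ is invariant under $Q_\delta$,
$$\int_{W^c}e^\Psi d\mu=\int\mu(dz)\int_{W^c}e^{\Psi(z')}Q_\delta(z,dz')\ge\alpha e^u\int_Ee^\Psi d\mu.\qquad∎$$

### B.2 Proof of Theorem 1(a)

We prove (1) with $C=16(1+\beta)$ and $c=c_\beta$. Put
$$\theta=\frac{\log(1+\beta)}{8\beta}\le\frac18,\qquad\lambda=1-\theta,\qquad k=\log\frac1t,\qquad u=\frac k{20}.$$
Then $c=\theta/20\le1/160$. Since $\mathbb E[R;R\le t]\le f(1)$, we may assume $8t^c<1$, which implies $t<2^{-480}$. Let
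$$W=\{R>1\},\qquad\eta=2^{-8}e^{-9u},\qquad E=\{R\le t,\ \mathcal M_W\le\eta\}.$$

**The tilt has positive drift.** Fix one term $L$ and take $\varphi_i=\theta\ell_i$, so that $d\mu_i\propto e^{\lambda\ell_i}dP_i$. Let $\Lambda(s)=\log\mathbb Ee^{sL}$, and put $D=\Lambda'(\lambda)=\mathbb E_\mu L$. Since $\Lambda(0)=\Lambda(1)=0$, Taylor's formula gives
$$J=\lambda\Lambda'(\lambda)-\Lambda(\lambda)=\int_0^\lambda s\Lambda''(s)\,ds,\qquad D=J-\int_\lambda^1(1-s)\Lambda''(s)\,ds.$$
Each $\ell_i$ has range at most $2\beta$, so $|\Lambda'''|\le2\beta\Lambda''$. For $|s-\lambda|\le\theta$, it follows that $\Lambda''(s)$ is within a factor $e^{2\beta\theta}=(1+\beta)^{1/4}$ of $\Lambda''(\lambda)$. Hence
$$J\ge\tfrac34\theta(1+\beta)^{-1/4}\Lambda''(\lambda),\qquad J-D\le\tfrac12\theta^2(1+\beta)^{1/4}\Lambda''(\lambda).$$
Using $\log(1+\beta)\le\beta/\sqrt{1+\beta}$, we get $J-D\le\frac23\theta\sqrt{1+\beta}\,J\le J/12$. So $0\le J\le\frac{12}{11}D$.

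**Transfer from $E$.** Take $\delta=\min(1,u/D)$, with $\delta=1$ if $D=0$. Let $z\in E$. Since $N_b\ge1$ and $R(z)\le t$, we have $L(z)\le-k$. Under $Q_\delta(z,\cdot)$, the increment $L(z')-L(z)$ has mean
$$\delta(D-L(z))\ge\delta(D+k)\ge u.$$
By Lemma 7, it is at least $u-8\beta$ with probability at least $1/4$. By Lemma 9(a),
$$Q_\delta(z,W)\le\frac{12u/11+\log2}{9u+8\log2}\le\frac18.$$
Lemma 9(b), with $\Psi=\theta L$ and $\alpha=1/8$, now gives
$$\mathbb E[e^L;E]\le8e^{-\theta(u-8\beta)}\,\mathbb E[e^L;W^c]=8(1+\beta)t^c\,\mathbb E[e^L;W^c].$$
The sets $E$ and $W$ are the same for every term. Multiplying by $N_b$ and summing,
$$\mathbb E[R;E]\le8(1+\beta)t^c\,\mathbb E[R;R\le1].$$

**The remaining points.** Lemma 8 with $r=2$ gives
$$\mathbb E[R;R\le t,\ \mathcal M_W>\eta]\le4t\eta^{-2}P(W)=2^{18}t^{1/10}P(W)\le t^cP(R>1).$$
Adding the last two bounds proves (1). ∎

### B.3 Proof of Theorem 1(b)

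Fix $\tau\in(0,1/4]$ with $c<1/2-2\tau$. We choose the following in order, each depending only on $c$, $\tau$ and the earlier choices:

1. a large step $s\ge96$;
2. $k_0=8s/\tau$ and $t_0=e^{-k_0}$;
3. a small $\beta_0\le1$.

We first prove that, with $C_\tau$ depending only on $\tau$,
$$\mathbb E[R;R\le t]\le C_\tau e^{-(1/2-2\tau)s}f(te^s)\qquad(t\le t_0).\tag{3}$$

Put $k=\log(1/t)$ and
$$W=\{R>te^s\},\qquad\eta=e^{-(1/2+\tau)s},\qquad E=\{R\le t,\ \mathcal M_W\le\eta\}.$$
Fix one term $L$, and define
$$V=\sum_i\mathbb E\ell_i^2,\qquad\widehat V(z)=\sum_i\ell_i(z_i)^2,\qquad\delta=\frac{2s}{V+k}\le\frac\tau4,\qquad v=\delta V\le2s.$$
Expanding $\mathbb Ee^{\ell_i}=1$ gives $|\mathbb E\ell_i+\frac12\mathbb E\ell_i^2|\le\frac\beta2\mathbb E\ell_i^2$. For $z\in E$ we again have $L(z)\le-k$. So under $T_\delta(z,\cdot)$, the increment $\xi=L(z')-L(z)$ satisfies
$$\mathbb E\xi\ge\delta k-\tfrac{1+\beta}2v\ge2s-\tfrac32v-\beta s,$$
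$$\operatorname{Var}\xi\ge\delta(1-\delta)\sum_i\mathbb E\big(\ell_i-\ell_i(z_i)\big)^2\ge\delta(1-\delta)\big((1-2\beta)V+\widehat V(z)\big).$$
We split $E$ into three cases.

**Case 1: $v\le s/2$.** For small $\beta$, $\mathbb E\xi\ge s+8\beta$. Lemma 7 gives $\mathbb P(\xi\ge s)\ge1/4\ge2\eta$.

**Case 2: $v>s/2$ and $\widehat V(z)\ge(1-\tau)V$.** For $\beta\le\tau/4$, we have $\operatorname{Var}\xi\ge(2-2\tau)v\ge1$. Also $s-\mathbb E\xi\le(1+2\beta)v$. For small $\beta$, therefore,
$$\frac{s-\mathbb E\xi}{\sqrt{\operatorname{Var}\xi}}\le(1+2\beta)\sqrt{\frac s{1-\tau}}\le\sqrt{(1+\tfrac32\tau)s}.$$
For large $s$, the normal tail at the last quantity is at least $3\eta$. The Berry–Esseen error is at most $2\beta$, which is at most $\eta$ for small $\beta$. So again $\mathbb P(\xi\ge s)\ge2\eta$.

In these two cases, $\xi\ge s$ and $z'\notin W$ hold together with probability at least $\eta$. Apply Lemma 9(b) with $\varphi_i=\ell_i$, for which $Q_\delta=T_\delta$. These points contribute at most
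$$e^{-(1/2-\tau)s}\,\mathbb E[e^L;W^c]$$
to $\mathbb E[e^L;E]$.

**Case 3: $v>s/2$ and $\widehat V(z)<(1-\tau)V$.** Here $V>k/3\ge1$. Take $\varphi_i=\kappa\ell_i^2$ with $\kappa=4s/\tau$, and resample at rate $1/V$.

If $\kappa\beta\le1$, then $|\ell_i-\varphi_i|\le2|\ell_i|$, so $d\mu_i/dP_i\in[e^{-4\beta},e^{4\beta}]$. For small $\beta$,
$$\mathrm{KL}(\mu_i\|P_i)\le\chi^2(\mu_i\|P_i)\le4e^{8\beta}\,\mathbb E\ell_i^2\le5\,\mathbb E\ell_i^2.$$
Thus $J\le5V$, and Lemma 9(a) gives $Q_{1/V}(z,W)\le6/(s/2)\le1/8$.

The increment of $\Psi$ has mean at least $\kappa(e^{-4\beta}-1+\tau)\ge2s$, and each $\varphi_i$ lies in $[0,\beta]$. By Lemmas 7 and 9(b), these points contribute at most
$$8e^{-2s+8\beta}\,\mathbb E[e^L;W^c]\le e^{-s}\,\mathbb E[e^L;W^c].$$

**Combining the cases.** Summing over terms,
$$\mathbb E[R;E]\le2e^{-(1/2-\tau)s}\,\mathbb E[R;R\le te^s].$$
Lemma 8 with $r=1+\tau$ bounds the contribution of the other points of $\{R\le t\}$ by a constant depending on $\tau$, times
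$$t\,\eta^{-(1+\tau)}P(W)\le e^{-(1/2-2\tau)s}\,te^sP(R>te^s).$$
This proves (3).

**Iteration.** Let $C_*=\sup_{0<t\le1}f(t)/t^c$, which is finite because $f(t)\le t$. By (3),
$$\mathbb E[R;R\le t]\le\vartheta C_*t^c\quad(t\le t_0),\qquad\vartheta=C_\tau e^{-(1/2-2\tau-c)s}.$$
We require $s$ to be large enough that $\vartheta\le1/12$. Splitting $(t,t_0]$ dyadically gives
$$tP(t<R\le t_0)\le\sum_{j\ge1}2^{1-j}\vartheta C_*(2^jt)^c\le5\vartheta C_*t^c.$$
Also $P(R>t_0)\le f(1)/t_0$. Hence, for $t\le t_0$,
$$f(t)/t^c\le6\vartheta C_*+f(1)/t_0.$$
The same inequality is trivial for $t_0<t\le1$. So $C_*\le2f(1)/t_0$, and (1) holds with $C=4/t_0$. ∎

### B.4 Proof of Theorem 1(c)

Take two answers and $n$ i.i.d. Bernoulli documents, with parameter $q$ under $a$ and $qe^\beta$ under $b$. For small $q$ the evidence is $\beta$-bounded.

Let $L=\log(dP_b/dP_a)$. Choose $\lambda\in(0,1)$ so that $L$ has mean zero under $d\mu=Z^{-1}e^{\lambda L}dP_a$. The value of $\lambda$ does not depend on $n$. We have
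$$dP_a=Ze^{-\lambda L}d\mu,\qquad dP_b=Ze^{(1-\lambda)L}d\mu.$$

Under $\mu$, the variable $L$ is a centred binomial on a lattice of fixed span. By the de Moivre–Laplace theorem, all its point masses are at most $C_1/\sqrt n$. On any fixed bounded interval they are at least $C_2/\sqrt n$ once $n$ is large, with $C_2>0$ independent of the interval.

Summing geometric series gives $\gamma\le C_3Z/\sqrt n$. For fixed $\varepsilon$ and large $n$,
$$\mathbb P(Y\ne A,\ \omega\le\varepsilon)\ge\tfrac12P_b(L\le\log\varepsilon)\ge C_4Z\varepsilon^{1-\lambda}/\sqrt n,$$
where $C_3$ and $C_4>0$ do not depend on $\varepsilon$. Any uniform exponent therefore satisfies $c\le1-\lambda$.

As $q\to0$, the equation for $\lambda$ becomes $\beta e^{\lambda\beta}=e^\beta-1$. So $1-\lambda\to\beta^{-1}\log\big(\beta/(1-e^{-\beta})\big)$. ∎

## C Theory for Gaussian Evidence

**Lemma 10 (Reflection).** *Every Gaussian likelihood sum satisfies $\mathbb E[R;R<1]\le P(R\ge1)$.*

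*Proof.* If some $v_b=0$, then $R\ge1$ and there is nothing to prove. Otherwise write $R_b=N_be^{L_b}$ and $e_b=v_b/|v_b|$. Let $\phi$ be the standard Gaussian density. The set $\mathcal K=\{R<1\}$ is open and convex.

Fix $b$. A line in direction $e_b$ that meets $\mathcal K$ does so in an interval. This interval has a finite upper endpoint $w$, where $R(w)=1$. Reflect it by $w-se_b\mapsto w+se_b$ for $s>0$. By Fubini's theorem, this defines an injective, volume-preserving map from $\mathcal K$ onto a set $\mathcal K_b\subseteq\mathcal K^c$.

Since $R_b(w)\le1\le N_b$, we have $2\langle w,e_b\rangle\le|v_b|$. Therefore
$$R_b(w-se_b)\,\phi(w-se_b)=R_b(w)\,e^{-s|v_b|+2s\langle w,e_b\rangle}\,\phi(w+se_b)\le R_b(w)\,\phi(w+se_b).$$
For $z\in\mathcal K_b$, write $z-s_b(z)e_b$ for the corresponding endpoint. Summing over $b$ gives
$$\mathbb E[R;\mathcal K]\le\int_{\mathcal K^c}\ \sum_{b:\,z\in\mathcal K_b}R_b\big(z-s_b(z)e_b\big)\,\phi(z)\,dz.$$

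It remains to show that the inner sum is at most $1$. Among its indices, let $j$ minimize $s_j(z)$. For each index $b$ in the sum, $s_b|v_b|\ge s_j\langle v_b,e_j\rangle$. Hence
$$R_b(z-s_be_b)=R_b(z)e^{-s_b|v_b|}\le R_b(z)e^{-s_j\langle v_b,e_j\rangle}=R_b(z-s_je_j).$$
The inner sum is thus at most $R(z-s_je_j)=1$. ∎

**Proof of Theorem 2.** (a) For $0<t\le1$, the sum $R/t$ is again a Gaussian likelihood sum. So $\mathbb E[R;R<t]\le tP(R\ge t)$. The two sides of this inequality add up to $f(t)$, and $f'(t)=P(R\ge t)$ almost everywhere. Hence
$$\mathbb E[R;R<t]\le f(t)/2\le tf'(t).$$
It follows that $f(t)/\sqrt t$ is nondecreasing on $(0,1]$, so
$$f(t)\le\sqrt t\,f(1).\tag{4}$$
Thus $\mathbb E[R;R<t]\le\frac12\sqrt t\,f(1)$. Taking limits from above in $t$ gives (1) with $C=1$ and $c=1/2$.

(b) For any detector,
$$x+ty=t+\mathbb E\big[1-p(Y)-tp(Y);\ \text{accept}\big].$$
This is minimized by accepting when $\omega<t$ and flagging when $\omega>t$, with any rule at ties. Every point on the ROC curve of $\omega$ with $x>0$ is such a minimizer for some $t>0$.

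For $t<1$, in the notation of Lemma 6, the minimum is
$$\min(x+ty)=\mathbb E_U\sum_a\pi(a)\,\mathbb E_a\min(R_a,t)\le2\gamma\sqrt t,\tag{5}$$
by (4) and (2). Since $x+ty\ge2\sqrt{txy}$, we get $xy\le\gamma^2$.

For $t\ge1$, comparison with accepting everything gives $x+ty\le\gamma+t\gamma$. Then $y\le2\gamma-x$, and again $xy\le\gamma^2$.

Finally,
$$1-\mathrm{AUROC}=\frac1{\gamma(1-\gamma)}\int_0^\gamma\big(y(x)-\gamma\big)\,dx.\tag{6}$$
Insert $y\le\min(1,\gamma^2/x)$.

(c) Put $t=\gamma/(1-\gamma)<1$. For any detector,
$$\mathbb P(\text{accept}\mid Y=A)-\mathbb P(\text{accept}\mid Y\ne A)=1+t-\frac{x+ty}\gamma.\tag{7}$$
For the rule $\omega\le t$, (5) shows that this is at least $(1-\sqrt t)^2$. ∎

**Proof of Proposition 5.** Let $\alpha=\bar\Phi(\rho/2)$ be the error probability of one token, so $(1-\alpha)^m=1-\gamma$. Then $\rho\to\infty$ and $m\alpha\to-\log(1-\gamma)\ge\gamma$.

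Under the true answer $a$, we have $R_a=\prod_j(1+r_j)-1\ge\max_jr_j$. Here the $r_j$ are i.i.d., and for each fixed $s>0$,
$$\mathbb P(r_j>s)=\bar\Phi\big(\rho/2+(\log s)/\rho\big)\sim\alpha/\sqrt s.$$
Fix $t<1$. The identity in (5), Fatou's lemma and $1-e^{-w}\ge w/(1+w)$ give
$$\liminf_m\ \min(x+ty)\ge\int_0^t\frac{\gamma\,ds}{\gamma+\sqrt s}=2\gamma\sqrt t-2\gamma^2\log\big(1+\sqrt t/\gamma\big).\tag{8}$$

Insert (8) into (7), and use $\big(1+1/\sqrt{\gamma(1-\gamma)}\big)^2\le5/\gamma$. This proves the bound on $d_{KS}$.

Next, for $x\in[\gamma^2,\gamma)$ take $t=x^2/\gamma^2$ in (8). This gives
$$\liminf_m\,y(x)\ge\frac{\gamma^2}x-\frac{2\gamma^4}{x^2}\log\Big(1+\frac x{\gamma^2}\Big).$$
Since $\int_1^\infty w^{-2}\log(1+w)\,dw=2\log2$, the integral of the right side over $[\gamma^2,\gamma)$ is at least $\gamma^2(\log(1/\gamma)-3)$. Fatou's lemma and (6) prove the bound on AUROC.

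For the last claim, take one token and let $\rho\to\infty$. Then
$$\mathbb P(\omega\le\varepsilon\mid Y\ne A)=\frac{\bar\Phi\big(\rho/2+\log(1/\varepsilon)/\rho\big)}{\bar\Phi(\rho/2)}\longrightarrow\sqrt\varepsilon.\qquad∎$$

## D Theory for Token Entropies and Imperfect Models

**Proof of Corollary 3.** Let $1-r_t$ be the probability of the greedy token at step $t$. Then
$$\sum_tr_t\le-\sum_t\log(1-r_t)=\log(1+\omega)\le\omega.$$
We also have
$$-\log(1-r_t)\le h^{(t)},\qquad h_2(r_t)\le h^{(t)}\le h_2(r_t)+r_t\log d.$$

*Hallucinated generations.* If $h^{(t)}\le\log2$, then $r_t\le1/2$, so $g(h^{(t)})\ge g(h_2(r_t))=-\log(1-r_t)$. If $h^{(t)}>\log2$, the same lower bound holds because $g(h^{(t)})=h^{(t)}$. Since $g(h)\le h$, we obtain
$$\log(1+\omega)\le G\le H.$$
So either of $G\le\eta$ and $H\le\eta$ implies $\omega\le2\eta$. This gives the bound on $F_1$ for both statistics.

*Faithful generations.* Suppose $K\omega\le1/4$. Since $h_2'\ge1$ on $(0,1/4]$, we have $h^{(t)}\le h_2(Kr_t)$. Therefore
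$$G\le-\sum_t\log(1-Kr_t)\le\tfrac43K\omega.$$
Because $\mathbb E[\omega/(1+\omega)]=\gamma\le1/2$, Markov's inequality gives
$$\mathbb P(\omega>\varepsilon\mid Y=A)\le2\gamma(1+\varepsilon)/\varepsilon.\tag{9}$$
Taking $\varepsilon=3\eta/(4K)\le1/4$ bounds $1-F_0(\eta)$.

The bound on $d_{KS}$ follows with $\eta=(K\gamma)^{1/(1+c)}$. It is vacuous if this $\eta$ exceeds $1/3$.

Finally, $h^{(t)}\le r_t\log(ed/r_t)$. By concavity, $\omega\le\varepsilon<1$ implies $H\le\varepsilon\log(eMd/\varepsilon)$. Apply (9). ∎

**Proof of Corollary 4(b).** We may assume $\varepsilon<1/8$, since otherwise the bound is trivial. Let $r=1-p(Y_q)$, the conditional probability that $Y_q$ is wrong.

If $r\le4\varepsilon$, then $Y_q=Y$ and $\omega\le8\varepsilon$. By Lemma 6, this case contributes at most $C(8\varepsilon)^c\gamma_*$, and $\gamma_*\le\mathbb P(Y_q\ne A)$.

If $r>4\varepsilon$ and $\omega_q\le\varepsilon$, then $1-q(Y_q)\le\varepsilon$. Data processing gives
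$$\mathrm{KL}(p\|q)\ge r\log(r/\varepsilon)-r\ge(\log4-1)\,r\ge r/3.$$
This case therefore contributes at most $3\Delta$. ∎
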